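# A Short Proof of the Privacy Guarantee for Weighted Empirical Risk Minimization and its Correction for Estimated Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted empirical risk minimization (wERM) is often run on sensitive data. Giddens et al. make it differentially private by adding noise scaled to the sensitivity $(C+2W)/\gamma$, where $W$ bounds the weights, $\gamma$ is the regularization constant, and $C$ is $0$, $H/n$ or $nW$ according to how the weights are obtained. We derive the guarantee from one inequality and one exact identity. The cases $C=0$ and $C=nW$ are proved in full, without the original differentiability assumptions. The case $C=H/n$ is false as stated, and we give a counterexample. In its place we prove a finite-sample bound with $C$ tending to $H$, and show that this constant cannot be lowered in general.

## I. Introduction

Outcome weighted learning (OWL) [2] finds a treatment rule by solving a classification problem in which each patient carries a weight. Publishing the rule can disclose information about those patients. Giddens et al. [1] address this risk with a differentially private (DP) algorithm for general wERM. Their main result [1, Thm. 7] bounds how far one individual can move the fitted parameter and deduces privacy from that bound.

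This paper gives a short, self-contained proof. One of the theorem's three cases is false, so no proof of the statement exactly as printed exists. We prove the other two cases and a corrected version of the false one.

### A. Background

Replacing one record removes a loss term and inserts another. If the weights are estimated from the data, it also shifts every remaining weight. All three effects are changes of weight, provided an absent record is given weight zero. The first two contribute at most $W$ each. The third contributes at most $n$ times the largest shift, and this product is the constant $C$.

### B. Related Work

Calibrating noise to sensitivity is due to [3]. Chaudhuri et al. [4] applied it to unweighted ERM through a lemma on the gradients of strongly convex functions. The proof in [1] imports that lemma, computes the gradient of a difference of two objectives, and treats estimated weights by a sequence of stochastic expansions.

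Stability of regularized ERM is classical [5]. Our Lemma 6 uses the comparison of objective values in Shalev-Shwartz et al. [6]. Bounding the movement of a minimizer by the total variation of the data distribution is familiar from robust statistics [7]. Nonsmooth unweighted losses are treated in [8], and OWL with known propensities in [9].

The closest work on estimated weights is by Lee and Chen [10]. They also measure the $\ell_1$ change in the weights, bound weight changes deterministically for several schemes, and note that [1] rests on an asymptotic stability condition. Their mechanism perturbs the objective, and its analysis uses Hessians and a determinant inequality.

### C. Our Contributions

First, we reduce all three cases, under both deletion and substitution, to one inequality that follows from the definition of strong convexity.

Second, we replace the stochastic expansions of [1] by an exact formula for the change in an estimated weight. As in [1], the starting point is that neighboring estimating equations differ in one term. We then apply the standard integral form of the mean value theorem, which leaves no remainder.

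Third, we disprove the case $C=H/n$ and show that both of our changes to it are needed. We know of no earlier counterexample.

## II. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

### A. Weighted Empirical Risk Minimization (wERM)

A record $d$ contains features $\mathbf x\in\mathbb R^p$, a label $y\in\{-1,1\}$, and possibly other fields. A dataset $D=(d_1,\dots,d_n)$ has a public number $n$ of slots. A slot may be empty, in which case it contributes zero to every sum.

**Definition 1 (wERM).** Given weights $w_i$, a loss $\ell$, a regularizer $R$ and $\gamma>0$, the wERM estimate is
$$
\hat\theta(D)=\arg\min_{\theta\in\mathbb R^p}\Big\{\sum_i w_i\,\ell(y_i\mathbf x_i^\top\theta)+\gamma R(\theta)\Big\}. \tag{1}
$$

The objective in [1] has an extra factor $1/n$, which does not affect the minimizer.

### B. Outcome Weighted Learning (OWL)

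In OWL, $y_i$ is the treatment received and $B_i$ is the observed benefit. The weight is $w_i=B_i/P(y_i\mid\mathbf x_i)$, and the loss is the hinge $\ell(z)=\max(0,1-z)$. The propensity $P(y\mid\mathbf x)$ is either known or estimated.

### C. Differential Privacy (DP)

**Definition 2 (Neighboring datasets).** Let $\operatorname{dist}(D,\tilde D)$ count the slots in which $D$ and $\tilde D$ differ. The datasets are *neighbors* if this count is one. This covers substitution and deletion.

**Definition 3 (DP and global sensitivity [3]).** Fix a class $\mathcal D$ of datasets. A mechanism $\mathcal M$ is *$\epsilon$-DP on $\mathcal D$* if
$$P(\mathcal M(D)\in S)\le e^\epsilon P(\mathcal M(\tilde D)\in S)$$
for all neighbors $D,\tilde D\in\mathcal D$ and measurable $S$. The *$\ell_2$ global sensitivity* ($\ell_2$-GS) of $\hat\theta$ is the supremum of $\|\hat\theta(D)-\hat\theta(\tilde D)\|$ over these pairs.

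## III. Differentially Private wERM

### A. Regularity Conditions

**Assumption 4.**

- **A1.** $\|\mathbf x_i\|\le1$ and $0\le w_i\le W$ in every dataset of $\mathcal D$, where $W>0$.
- **A2.** $\ell$ is convex and 1-Lipschitz.
- **A3.** $R:\mathbb R^p\to\mathbb R$ is 1-strongly convex. That is, for $t\in(0,1)$,
$$R((1-t)\theta+t\theta')\le(1-t)R(\theta)+tR(\theta')-\tfrac12t(1-t)\|\theta-\theta'\|^2.$$

These conditions follow from [1, Assumption 5], which also requires $\ell$ and $R$ to be differentiable. They make the objective in Eqn. (1) $\gamma$-strongly convex, so it has exactly one minimizer.

For weights estimated from $D$, we use the setting of [1]. Here $w_i=w(d_i,\hat\beta(D))$ for a nonnegative function $w$, and $\hat\beta(D)$ solves
$$\sum_i\psi(d_i,\beta)=0.$$
The true parameter $\beta_0$ satisfies $\mathbb E\,\psi(d,\beta_0)=0$, and $G=\mathbb E\,\partial_\beta\psi(d,\beta_0)$ is invertible. For all records $d$,
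$$\|\nabla_\beta w(d,\beta_0)\|\le C_w,\qquad \|G^{-1}\|\le C_G,\qquad \|\psi(d,\beta_0)\|\le C_\psi .$$
The quantity $H$ of [1] depends on three records, and we take its worst case:
$$
H=\sup_{d,d',d''}\big|\nabla_\beta w(d,\beta_0)^\top G^{-1}\big(\psi(d',\beta_0)-\psi(d'',\beta_0)\big)\big|\;\le\;\bar H:=2C_wC_GC_\psi. \tag{2}
$$
Allowing $d'$ or $d''$ to be empty does not increase $H$, because $0$ is an average of values of $\psi(\cdot,\beta_0)$.

The next assumption gives a finite-sample meaning to the condition "large $n$" in [1].

**Assumption 5 (for estimated weights only).** There are $\eta\in(0,\frac12]$ and an open ball $U$ about $\beta_0$, on which $w(d,\cdot)$ and $\psi(d,\cdot)$ are continuously differentiable, such that for all $D\in\mathcal D$, $\beta\in U$ and records $d$:

- **B1.** $\hat\beta(D)\in U$.
- **B2.** $\|n^{-1}\sum_i\partial_\beta\psi(d_i,\beta)-G\|\le\eta/C_G$.
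- **B3.** $\|\nabla_\beta w(d,\beta)-\nabla_\beta w(d,\beta_0)\|\le\eta C_w$ and $\|\psi(d,\beta)-\psi(d,\beta_0)\|\le\eta C_\psi$.

The proof in [1] assumes that $\hat\beta-\beta_0=O_p(n^{-1/2})$. It also assumes that the sample Jacobian tends to $G$ in probability, uniformly on balls of radius $cn^{-1/2}$ about $\beta_0$. Take $U$ to be such a ball with $c$ large. For any fixed $\eta$ and large $n$, a sample then satisfies B1 and B2 with probability as close to one as desired. Condition B3 holds for large $n$ if $\nabla_\beta w$ and $\psi$ are continuous at $\beta_0$ uniformly in $d$. This uniformity is left implicit in [1], which expands one weight at a time.

### B. DP-wERM Algorithm

**Algorithm 1** (from [1]). *Input:* $D$, $\epsilon>0$, and a public constant $C$.

1. Compute $\hat\theta(D)$ and put $\Delta=(C+2W)/\gamma$.
2. Independently draw $\zeta\sim\mathrm{Gamma}(\text{shape }p,\text{ rate }\epsilon/\Delta)$ and $\mathbf z\sim\mathcal N(0,I_p)$.
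3. Put $\hat\theta^*=\hat\theta(D)+\zeta\mathbf z/\|\mathbf z\|$ and release the predictor $\mathbf x\mapsto\mathbf x^\top\hat\theta^*$.

### C. DP Guarantees of the DP-wERM Algorithm

The first lemma bounds the effect of the weights on the minimizer. The second bounds the effect of the data on an estimated weight. Both lemmas and the theorem are proved in Section VI.

**Lemma 6.** *Let $\ell_1,\dots,\ell_N$ be convex and 1-Lipschitz on $\mathbb R^p$, and let $R$ satisfy A3. For $\mathbf w\in[0,\infty)^N$, let $\theta_{\mathbf w}$ minimize $\sum_iw_i\ell_i+\gamma R$. Then*
$$\gamma\|\theta_{\mathbf w}-\theta_{\tilde{\mathbf w}}\|\le\sum_i|w_i-\tilde w_i|.$$

**Lemma 7.** *Under Assumption 5, for all $D,\tilde D\in\mathcal D$ and every record $d$,*
$$|w(d,\hat\beta(\tilde D))-w(d,\hat\beta(D))|\le\frac{H+7\eta\bar H}{n}\operatorname{dist}(D,\tilde D).$$

**Theorem 8 (Main result).** *Suppose Assumption 4 holds, and set*
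$$
C=\begin{cases}
0&\text{(a) if each }w_i\text{ depends on }d_i\text{ alone;}\\
H+7\eta\bar H&\text{(b) if the weights are estimated from }D\text{ under Assumption 5;}\\
nW&\text{(c) for arbitrary weights.}
\end{cases}
$$
*Then (i) the $\ell_2$-GS of $\hat\theta$ is at most $(C+2W)/\gamma$, and (ii) Algorithm 1, run with this or any larger $C$, is $\epsilon$-DP on $\mathcal D$.*

Case (a) covers observed weights and weights from an externally trained model. Cases (a) and (c) are the first and third cases of [1, Thm. 7]. The sensitivity is written there as an equality, but it must be read as an upper bound, since a constant loss has sensitivity zero.

In case (b), $C\to H$ as $\eta\to0$, whereas [1] states $C=H/n$. The proof in [1] bounds a gradient by the average weight shift plus $2W/n$ and writes the result as $(C+2W)/n$. Thus $C$ must be $n$ times the shift. That factor is applied to the shift $W$ in the third case but omitted for the shift $H/n$ in the second.

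Case (b) concerns datasets satisfying B1 and B2. The same constant gives privacy on all datasets if the weights are redefined on the others. The construction is McShane's extension [11], used in the manner of Blocki et al. [12].

**Corollary 9 (Privacy on all datasets).** *In case (b), with $\mathcal D$ nonempty, give a record $d$ of an arbitrary dataset $D$ the weight*
$$w^*(d,D)=\min\Big\{W,\ \inf_{D'\in\mathcal D}\Big[w(d,\hat\beta(D'))+\frac Cn\operatorname{dist}(D,D')\Big]\Big\}.$$
*These are the original weights whenever $D\in\mathcal D$. With them, Algorithm 1 is $\epsilon$-DP on all datasets with $\|\mathbf x_i\|\le1$.*

### D. Application of DP-wERM to OWL

The hinge loss satisfies A2, and $R(\theta)=\|\theta\|^2/2$ satisfies A3. Theorem 8 therefore applies directly to OWL with features and weights bounded as in A1. The Huber smoothing used in [1] is not needed for privacy.

## IV. Counterexamples

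Case (b) differs from [1] in its constant and in its explicit condition on the datasets. The next result, proved in Section VIII, shows that both changes are needed.

**Proposition 10.** *There are wERM problems satisfying [1, Assumption 5], with weights from a correctly specified propensity model fitted by maximum likelihood, that have the following properties.*

*(i) Fix $W\in(2,4)$. For all large odd $n$, there are neighbors satisfying Assumption 5 with $\eta=O(1/n)$ and $H=\bar H=4$, for which*
$$\gamma\|\hat\theta(D)-\hat\theta(\tilde D)\|=\frac{8n}{n+1}.$$
*For large $n$, Algorithm 1 with $C=H/n$ is then not $\epsilon$-DP.*

*(ii) For logistic propensities with $W=3$ and $\bar H=16$, and every $n=4m+1\ge9$, there are neighbors for which*
$$\gamma\|\hat\theta(D)-\hat\theta(\tilde D)\|\ge\frac{\sqrt{n-1}}8 .$$

In part (i), the limit $8$ equals $H+2W$ at $W=2$. Since $W$ may be arbitrarily close to $2$, the term $H$ in Theorem 8 cannot be replaced by $cH$ for any fixed $c<1$. Part (ii) shows that, without a condition on the datasets, no $C$ bounded in $n$ works.

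## V. Discussion

The proof of Theorem 8 uses the definition of strong convexity, the fundamental theorem of calculus, and elementary norm inequalities. It dispenses with the gradient lemma of [4], the gradient computation of [1], and all stochastic remainder terms. In cases (a) and (c) it is the classical stability argument written in terms of weights, and the gain over that argument is modest. The main saving is in case (b), which occupies most of the proof in [1] and here reduces to Eqn. (4).

The experiments in [1] use $C=0$ with known randomization probabilities, so they do not rely on the false case. When propensities are fitted to the private data, $H$ can be as large as $2W$ and cannot be dropped for large $n$. Corollary 9 shows that the corrected constant suffices on all datasets, but we make no claim that its weights can be computed efficiently.

# Supplementary Material

## VI. Proofs of Lemmas 6 and 7 and Theorem 8

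*Proof of Lemma 6.* Let $F,\tilde F$ be the two objectives, $\theta,\tilde\theta$ their minimizers, and $r=\|\theta-\tilde\theta\|$. For $t\in(0,1)$,
$$F(\theta)\le F((1-t)\theta+t\tilde\theta)\le(1-t)F(\theta)+tF(\tilde\theta)-\tfrac\gamma2t(1-t)r^2.$$
Subtracting $F(\theta)$, dividing by $t$ and letting $t\to0$ gives $F(\tilde\theta)-F(\theta)\ge\gamma r^2/2$. Likewise $\tilde F(\theta)-\tilde F(\tilde\theta)\ge\gamma r^2/2$. When these are added, $R$ cancels:
$$
\gamma r^2\le\sum_i(w_i-\tilde w_i)\big(\ell_i(\tilde\theta)-\ell_i(\theta)\big)\le r\sum_i|w_i-\tilde w_i|. \tag{3}
$$
The claim follows. ∎

*Proof of Lemma 7.* Put $\hat\beta=\hat\beta(D)$, $\tilde\beta=\hat\beta(\tilde D)$ and $k=\operatorname{dist}(D,\tilde D)$. By B1, the segment from $\hat\beta$ to $\tilde\beta$ lies in $U$. Let $J$ and $g$ be the averages over this segment of $n^{-1}\sum_i\partial_\beta\psi(d_i,\cdot)$ and $\nabla_\beta w(d,\cdot)$. The two estimating equations and the fundamental theorem of calculus give
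$$v:=\sum_i\big[\psi(d_i,\tilde\beta)-\psi(\tilde d_i,\tilde\beta)\big]=\sum_i\big[\psi(d_i,\tilde\beta)-\psi(d_i,\hat\beta)\big]=nJ(\tilde\beta-\hat\beta).$$
By B2, $\|G^{-1}J-I\|\le\eta\le\frac12$. The geometric series shows that $J$ is invertible and $\|J^{-1}-G^{-1}\|\le2\eta C_G$. Hence
$$
w(d,\tilde\beta)-w(d,\hat\beta)=g^\top(\tilde\beta-\hat\beta)=\frac1n\,g^\top J^{-1}v. \tag{4}
$$

Let $g_0=\nabla_\beta w(d,\beta_0)$, and let $v_0$ be the sum defining $v$ with $\beta_0$ in place of $\tilde\beta$. That sum has at most $k$ nonzero terms, so $|g_0^\top G^{-1}v_0|\le kH$ by Eqn. (2).

The factors $g_0,G^{-1},v_0$ have norms at most $C_w,C_G,2kC_\psi$. By B3 and the bound on $J^{-1}-G^{-1}$, the factors $g,J^{-1},v$ differ from them by at most $\eta,2\eta,\eta$ times these respective bounds. Therefore
$$|g^\top J^{-1}v|\le kH+\big[(1+\eta)^2(1+2\eta)-1\big]k\bar H\le k(H+7\eta\bar H).\qquad∎$$

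*Proof of Theorem 8.* (i) Given neighbors $D,\tilde D$, list their shared records together with the at most two records in the slot where they differ. Give each unshared record weight zero in the dataset that lacks it. Both objectives now use the same functions $\ell_i(\theta)=\ell(y_i\mathbf x_i^\top\theta)$, which are convex and 1-Lipschitz by A1 and A2.

Each unshared weight changes by at most $W$. Each shared weight changes by at most $C/n$: it is unchanged in case (a), Lemma 7 applies in case (b), and both of its values lie in $[0,W]$ in case (c). Thus $\sum_i|w_i-\tilde w_i|\le C+2W$, and Lemma 6 gives (i).

(ii) The noise has a uniform direction and an independent radius with density proportional to $\zeta^{p-1}e^{-\epsilon\zeta/\Delta}$. By polar coordinates, $\hat\theta^*$ has density
$$q_D(u)=c\,e^{-\epsilon\|u-\hat\theta(D)\|/\Delta},$$
where $c$ does not depend on $D$. The triangle inequality and (i) give
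$$
q_D(u)/q_{\tilde D}(u)\le e^{\epsilon\|\hat\theta(D)-\hat\theta(\tilde D)\|/\Delta}\le e^\epsilon. \tag{5}
$$
Integrating $q_D\le e^\epsilon q_{\tilde D}$ over any measurable set proves (ii). ∎

## VII. Proof of Corollary 9

Let $D\in\mathcal D$ and let $d$ be one of its records. By Lemma 7, the infimum is attained at $D'=D$, and by A1 its value is at most $W$. So $w^*(d,D)$ is the original weight.

For arbitrary $D$, we have $w^*\in[0,W]$. Changing one slot changes each $\operatorname{dist}(D,D')$ by at most one, and hence changes $w^*(d,D)$ by at most $C/n$. These are the only properties of the weights used in the proof of Theorem 8. ∎

## VIII. Proof of Proposition 10

Take $R(\theta)=\|\theta\|^2/2$ and the Huber loss of [1] with $h=\frac12$. This loss equals $1-z$ for $z\le\frac12$, equals $\frac12(\frac32-z)^2$ on $[\frac12,\frac32]$, and vanishes for $z\ge\frac32$. Then
$$
\gamma\hat\theta(D)=\sum_iw_iy_i\mathbf x_i\qquad\text{whenever}\qquad\Big\|\sum_iw_iy_i\mathbf x_i\Big\|\le\frac\gamma2. \tag{6}
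$$
Indeed, at the point so defined, every $y_i\mathbf x_i^\top\theta$ is at most $\frac12$. There $\ell'=-1$, so the gradient of the objective vanishes.

(i) Let $p=1$, $x\in\{-1,1\}$, $B=1$ and $\gamma\ge8$. Model the propensity by $P(y=1\mid x)=\beta$, with $\beta_0=\frac12$ and $\psi(d,\beta)=\mathbf 1\{y=1\}-\beta$. Then $\hat\beta$ is the fraction treated. The weight is $1/\beta$ for a treated record and $1/(1-\beta)$ for a control. We have $G=-1$, $C_G=1$, $C_w=4$ and $C_\psi=\frac12$, and $H=\bar H=4$.

Let $n=2m+1$. Both datasets contain $m$ treated records and $m$ controls with $x=1$. The last record has $x=-1$. It is treated in $D$ and a control in $\tilde D$.

The estimates are $\frac12\pm\frac1{2n}$, and the Jacobian is constant. So Assumption 5 holds for $\mathcal D=\{D,\tilde D\}$, with $U$ of radius $1/n$ and $\eta=O(1/n)$. All weights are at most $n/m$, which is below $W$ for large $n$.

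For $D$,
$$\sum_iw_iy_ix_i=\frac{n}{m+1}(m-1)-\frac nm\,m=-\frac{4n}{n+1}.$$
By symmetry, the sum for $\tilde D$ is $4n/(n+1)$. Eqn. (6) gives the stated distance.

With $C=H/n$, we have $\gamma\Delta\to2W<8$, so this distance exceeds $\Delta$ for large $n$. The first inequality in Eqn. (5) is an equality at $u=\hat\theta(D)$. By continuity, $q_D>e^\epsilon q_{\tilde D}$ on an interval around that point, which violates $\epsilon$-DP.

(ii) Let $\gamma=6n$. In the population, let $\mathbf x$ be uniform on the unit disc, $y$ an independent fair sign, and $B\in\{\frac12,1\}$. Logistic regression has
$$\psi(d,\beta)=\mathbf x\Big(\mathbf 1\{y=1\}-\frac1{1+e^{-\mathbf x^\top\beta}}\Big),\qquad w(d,\beta)=B\big(1+e^{-y\mathbf x^\top\beta}\big).$$
Here $\beta_0=0$, $G=-I/16$, $C_w=1$ and $C_\psi=\frac12$, so $\bar H=16$.

For $m\ge2$, the intermediate value theorem gives $s\in(0,\frac12)$ with
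$$2ms\tanh(s/2)=\frac1{1+e}.$$
Since $\tanh(s/2)\le s/2$, we have $ms^2\ge1/(1+e)>\frac14$.

Both datasets contain $m$ records for each of the four combinations of $\mathbf x=(\frac12,\pm s)$ and $y=\pm1$. Set $B=1$ when the second feature is $s$, and $B=\frac12$ when it is $-s$. The last record has $y=B=1$, with $\mathbf x=(0,0)$ in $D$ and $\mathbf x=(0,1)$ in $\tilde D$.

The features span $\mathbb R^2$, so each log-likelihood is strictly concave and has at most one stationary point. For $D$, that point is $0$. For $\tilde D$, it is $(0,1)$: there the shared records contribute $(0,-2ms\tanh(s/2))$ to the estimating equation, and the last record contributes $(0,1/(1+e))$.

All weights are at most $1+e^{1/2}<3$, so Eqn. (6) applies. The first coordinate of $\sum_iw_iy_i\mathbf x_i$ is $0$ for $D$ and $-\frac m2\sinh s$ for $\tilde D$. Hence
$$\gamma\|\hat\theta(D)-\hat\theta(\tilde D)\|\ge\frac{ms}2>\frac{\sqrt m}4=\frac{\sqrt{n-1}}8.\qquad∎$$
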